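# BEST RATES OF NONANTICIPATIVE FINITE DIFFERENCES FOR STEADY-STATE DERIVATIVES OF MARKOV CHAINS WITH A PHASE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far a finite-difference estimator of a steady-state derivative can be improved by choosing how its two runs share random numbers. We consider uniformly ergodic chains, regular in the state and the parameter, whose state includes a *phase* such as the time of day. Any coupling that does not look ahead is allowed, and errors are measured for the worst Lipschitz cost. If the parameter changes the drift of the phase, the variance for difference interval $\varepsilon$, budget $C$ and long runs is at least of order $\varepsilon^{-1}/C$. If it changes the diffusion constant but not the drift, the bound is $\varepsilon^{-2/3}/C$. Both bounds are attained for a periodic queue. For linear recurrences modulo one, driven by smooth noise whose variance moves with the parameter, we find the exact order in every case. When the bias is nondegenerate, the best rate for central differences of time averages is then either $C^{-2/5}$ or $C^{-(4k-1)/(10k-3)}$, where $k$ is the largest multiplicity of a characteristic root.

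**Keywords:** Gradient estimation, steady state, common random numbers, coupling, lower bounds.

## 1. Introduction

Finite differences with common random numbers (FDC) compare two coupled simulation runs whose parameters differ by a small amount $\varepsilon$. Two regimes are classical for finite horizons. When the difference between the runs has variance of order $\varepsilon$, forward and central differences converge at rates $C^{-1/3}$ and $C^{-2/5}$ in the budget $C$ (Glynn [8]). Under the usual conditions for infinitesimal perturbation analysis (IPA), the order is $\varepsilon^2$ and the rate is $C^{-1/2}$ (L'Ecuyer and Perron [13]). L'Ecuyer [12] obtains the same rates in steady state, on the hypothesis that the variance per step has one of these two orders. That order depends on the coupling, however, and the analyst is free to choose it.

Later work provides couplings for both orders. Brémaud [4] uses maximal coupling, Dai [5] studies FDC for discrete-time chains, and Anderson and Ma [1] couple several paths at once. The closest work to ours is that of Darshan, Eberle and Stoltz [6]. For diffusions and their discretizations, they obtain order $\varepsilon^2$ under global contraction, and order $\varepsilon$ from a sticky coupling under contraction outside a compact set. Assaraf et al. [3] give conditions under which the IPA derivative stays bounded in mean square. Optimal couplings are studied under monotonicity in [7] and through optimization problems in [2,14]. To our knowledge, the best possible order has not been determined for chains whose nearby paths drift apart polynomially.

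We determine it here for a family of such chains. Section 2 gives the model. Section 3 shows that a phase is an obstruction. If the parameter moves its drift or its diffusion constant, no nonanticipative coupling reaches order $\varepsilon^2$ uniformly over Lipschitz costs, and the respective limits are $\varepsilon$ and $\varepsilon^{4/3}$. We give conditions under which these limits are attained, and then classify noisy linear recurrences modulo one. With nondegenerate bias, their best central rates are $C^{-2/5}$ and the sequence $C^{-3/7},C^{-7/17},C^{-11/27},\dots$. Thus the rate $C^{-2/5}$ of [12] is optimal for some of these models and improves by an exactly known amount for the others. All of them admit the rate $C^{-1/2}$ at each finite horizon. Section 4 treats a periodic queue and exhibits one cost that defeats all nonanticipative couplings.

The lower bounds on rates concern differences of time averages, as in [12, eqs. (10)–(11)]. They do not cover likelihood ratio methods [9], the unbiased estimators of [16], or short runs with a deleted warm-up period.

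Two ideas are borrowed. Steering one path towards another by shifting its noise, then restoring the correct law by maximal coupling, is a device from ergodic theory (see Hairer [10]). The balance behind the exponent $4/3$ is analogous to the one for small proportional transaction costs (see Rogers [15]).

## 2. Model and assumptions

Let $\{X_j\}$ be a Markov chain on a compact metric space $(S,d)$, with kernel $P_\theta$ and fixed initial state $s_0$. Write $P=P_{\theta_0}$. The letters $K$, $c$ and $\rho<1$ denote positive constants that depend only on the model and may change from line to line. All bounds are asserted for $\varepsilon$ small enough and run length $t$ large enough, with thresholds depending only on the model. We assume the following throughout.

**(A1)** The map $\theta\mapsto P_\theta$ is three times continuously differentiable near $\theta_0$, in the norm of operators on bounded Borel functions.

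**(A2)** For all $h$ and $\ell\ge0$, $\operatorname{osc}(P^\ell h)\le K\rho^\ell\operatorname{osc}(h)$ and $\operatorname{Lip}(P^\ell h)\le K\rho^\ell\operatorname{Lip}(h)$.

Here osc is the oscillation and Lip the Lipschitz constant. By (A2), $1$ is a simple eigenvalue of $P$ with a spectral gap, and this persists near $\theta_0$. So the stationary law $\pi_\theta$ is $C^3$, and $P_\theta^\ell-\pi_\theta$ and its first three derivatives have norm at most $K\rho^\ell$. In particular, for $|\theta-\theta_0|\le\varepsilon$,

$$\operatorname{osc}(P_\theta^\ell h-P^\ell h)\le K\varepsilon\rho^\ell\operatorname{osc}(h),\qquad \|P_\theta^\ell h-P^\ell h\|_\infty\le K\varepsilon\operatorname{osc}(h).\tag{1}$$

Let $\mathcal G$ be the set of 1-Lipschitz costs $g:S\to\mathbb R$. We want $\alpha'(\theta_0)$, where $\alpha(\theta)=\pi_\theta(g)$. Put $\theta^+=\theta_0+\varepsilon$. For forward differences, put $\theta^-=\theta_0$ and $b=1$. For central differences, put $\theta^-=\theta_0-\varepsilon$ and $b=2$.

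A *scheme* is a nonanticipative coupling of two runs $X^+,X^-$ started at $s_0$. This means that both are adapted to a filtration $\{\mathcal F_j\}$ and that, given $\mathcal F_{j-1}$, the law of $X_j^\pm$ is $P_{\theta^\pm}(X_{j-1}^\pm,\cdot)$. A scheme may depend on $\varepsilon$, on $t$, on the model and on the whole past of both runs. Feeding the same fresh random numbers to both runs at each step is one example.

Write $d_j=d(X_j^+,X_j^-)$ and $\Delta_jg=g(X_j^+)-g(X_j^-)$. The estimator $Y$ is the average of $n\ge1$ independent replications of

$$\frac1{t(\theta^+-\theta^-)}\sum_{j=1}^t\Delta_jg,$$

and its budget is $C=2nt$. Define

$$V(g)=\frac1t\operatorname{Var}\sum_{j=1}^t\Delta_jg,\qquad V=\sup_{g\in\mathcal G}V(g),\qquad R=\sup_{g\in\mathcal G}E[Y-\alpha'(\theta_0)]^2 .$$

The convergence rate is the order of $\sqrt R$. We say that the model has *variance exponent* $\kappa\in[1,2)$ if

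$$V\ge c\min(\varepsilon^\kappa,\varepsilon^2t)\quad\text{for every scheme},\tag{2}$$

$$V\le K\varepsilon^\kappa\quad\text{for some scheme}.\tag{3}$$

For $t\ge1/\varepsilon$, the smallest possible $V$ is then in $\Theta(\varepsilon^\kappa)$.

Finally, let $\nu_\theta=\sum_{j\ge1}(P_\theta^j(s_0,\cdot)-\pi_\theta)$. We call the bias *nondegenerate* if the $\theta$-derivatives $\nu'$ and $\pi^{(b+1)}$ at $\theta_0$ are linearly independent signed measures. Section 4.2 verifies this for our examples.

## 3. Coupling schemes and their convergence rates

### 3.1. RATES, VARIANCES AND DISTANCES

The variance exponent determines the rate, by the same trade-off as in [12].

**THEOREM 1**

If (3) holds, then $\sqrt R\in O(C^{-b/(2b+2-\kappa)})$ is obtained with $\varepsilon=C^{-1/(2b+2-\kappa)}$ and any $t\ge\varepsilon^{-b}$. If (2) holds and the bias is nondegenerate, then $\sqrt R\in\Omega(C^{-b/(2b+2-\kappa)})$ for every choice of schemes and of $n,t,\varepsilon$ with $t\to\infty$ and $\varepsilon\to0$.

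*Proof*

Let $B=1/t+\varepsilon^b$. Uniformly over $\mathcal G$, the bias is

$$\nu'(g)/t+\varepsilon^b\pi^{(b+1)}(g)/(b+1)!+o(B).$$

Its supremum is in $O(B)$, and in $\Theta(B)$ in the nondegenerate case. The largest variance of $Y$ is in $\Theta(V/(C\varepsilon^2))$. The first claim follows. For the second, $\min(\varepsilon^{\kappa-2},t)\ge B^{(\kappa-2)/b}$ when $B\le1$. So $R\ge c(B^2+B^{(\kappa-2)/b}/C)$, and we minimize over $B$. □

We next compare $V$ with the distance between the runs.

**LEMMA 1**

For every scheme and every $h\in\mathcal G$,

$$V\le K\Big(\varepsilon^2+\frac1t\sum_{j\le t}Ed_j^2\Big),\qquad \frac1t\sum_{j\le t/2}E(\Delta_jh)^2\le K(V+\varepsilon^2).\tag{4}$$

*Proof*

Define the seminorm $q_j(h)=[E\operatorname{Var}(\Delta_jh\mid\mathcal F_{j-1})]^{1/2}$. Put $G_m^\pm=\sum_{\ell=0}^mP_{\theta^\pm}^\ell g$ and $G_m=\sum_{\ell=0}^mP^\ell g$. The $j$th increment of the Doob martingale of $\sum_i\Delta_ig$ is $G^+_{t-j}(X_j^+)-G^-_{t-j}(X_j^-)$ minus its conditional mean. These increments are orthogonal, so (1) gives

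$$\Big|\sqrt{tV(g)}-\Big(\sum_{j\le t}q_j(G_{t-j})^2\Big)^{1/2}\Big|\le K\varepsilon\sqrt t\,\operatorname{Lip}(g).\tag{5}$$

Since $\operatorname{Lip}(G_m)\le K\operatorname{Lip}(g)$, the first inequality follows.

Let $Q^2=\sup_{h\in\mathcal G}\sum_{j\le t/2}q_j(h)^2$. Apply (5) to $g=h-Ph$, for which $G_{t-j}=h-P^{t-j+1}h$. For $j\le t/2$, (A2) gives $q_j(P^{t-j+1}h)\le K\rho^{t-j}Q$. Hence

$$Q\le K\sqrt t(\sqrt V+\varepsilon)+K\rho^{t/2}Q,$$

and $Q^2\le Kt(V+\varepsilon^2)$ for large $t$. Now decompose $\Delta_jh$ along its own Doob martingale. By (1), its mean is in $O(\varepsilon)$ and

$$E(\Delta_jh)^2\le2\sum_{\ell<j}q_{j-\ell}(P^\ell h)^2+K\varepsilon^2 .$$

The sum over $j\le t/2$ is at most $K\sum_\ell\rho^{2\ell}Q^2+Kt\varepsilon^2$. □

### 3.2. A LOWER BOUND FOR CHAINS WITH A PHASE

Let $\mathbb T=\mathbb R/\mathbb Z$. A *phase* is a pair of Lipschitz functions $x:S\to\mathbb T$ and $\zeta:S\to\mathbb R$ such that, for every $\theta$, the variables $x_j=x(X_j)$ and $\zeta_j=\zeta(X_j)$ satisfy

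$$x_j=x_{j-1}+\zeta_j\pmod 1 .$$

For instance, $x_j$ may be the time of day of the $j$th event and $\zeta_j$ the time since the previous one. The increments need not be independent. The *drift* is $m(\theta)=\pi_\theta(\zeta)$, and the *diffusion constant* is $\sigma^2(\theta)=\lim_T T^{-1}\operatorname{Var}_\theta(\zeta_1+\dots+\zeta_T)$.

**THEOREM 2**

Suppose that the chain has a phase.

(i) If $m'(\theta_0)\ne0$, then (2) holds with $\kappa=1$.

(ii) If $(\sigma^2)'(\theta_0)\ne0$, then (2) holds with $\kappa=4/3$.

In both cases, the same lower bound holds for $t^{-1}\sum_{j\le t}Ed_j^2$ under every coupling of the two runs, anticipative or not.

*Proof*

Let $\delta_j\in(-1/2,1/2]$ represent $x_j^+-x_j^-$, let $\eta_j=\zeta_j^+-\zeta_j^-$, and put

$$v=\frac1t\sum_{j\le t/2}E(\delta_j^2+\eta_j^2).$$

For any coupling, $v\le Kt^{-1}\sum_jEd_j^2$. For a scheme, lemma 1 applied to $\zeta$, $\cos2\pi x$ and $\sin2\pi x$ gives

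$$v\le K(V+\varepsilon^2).\tag{6}$$

It suffices to prove the bounds for $v$, since $\varepsilon^2$ is negligible compared with the right side of (2).

The key point is that $N_j=\delta_j-\delta_{j-1}-\eta_j$ is an *integer*, so that $|N_j|\le N_j^2$. Write avg for the average over $p=0,\dots,\lfloor t/4\rfloor$. Then

$$\operatorname{avg}E|\delta_{p+j}|\le2\sqrt v\quad(0\le j\le t/4),\qquad \operatorname{avg}E|N_{p+j}|\le Kv\quad(1\le j\le t/4).\tag{7}$$

By telescoping, for each integer $1\le T\le t/4$,

$$\operatorname{avg}E\Big|\sum_{j=1}^T\eta_{p+j}\Big|\le K(\sqrt v+Tv).\tag{8}$$

In case (i), $E\eta_j=m(\theta^+)-m(\theta^-)+O(\varepsilon\rho^j)$. The left side of (8) is therefore at least $c\varepsilon T$ for large $T$. Taking $T=\lfloor t/4\rfloor$ gives $v\ge c\min(\varepsilon,\varepsilon^2t^2)$.

For (ii), we use Nagaev's spectral method (see [11]). For $(\theta,u)$ near $(\theta_0,0)$, the operator $h\mapsto P_\theta(e^{\mathrm iu\zeta}h)$ has a simple dominant eigenvalue $e^{\Lambda(\theta,u)}$ and a uniform spectral gap. The eigenvalue and its projection are analytic in $u$ and $C^3$ in $\theta$. Moreover,

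$$\Lambda(\theta,u)=\mathrm ium(\theta)-u^2\sigma^2(\theta)/2+O(|u|^3),$$

and this expansion may be differentiated in $\theta$. At $u=0$ the projection fixes the constants. Thus

$$\Psi(\theta):=E_\theta\exp\Big(\mathrm iu\sum_{j=1}^T\zeta_{p+j}\Big)=e^{T\Lambda(\theta,u)}\big(1+O(|u|)\big)+O(\rho^T).$$

The $\theta$-derivatives of the two remainders obey the same bounds. All this is uniform in $p$, because $P_\theta^p$ and its derivative are uniformly bounded. Take $u=T^{-1/2}$. For large $T$ we get $|\Psi|\ge c$ and

$$\partial_\theta\log|\Psi(\theta)|=-\tfrac12(\sigma^2)'(\theta)+O(T^{-1/2}).$$

Consequently,

$$c\varepsilon\le|\Psi(\theta^+)-\Psi(\theta^-)|\le T^{-1/2}E\Big|\sum_{j=1}^T\eta_{p+j}\Big| .\tag{9}$$

Together with (8), this yields $v\ge c\min(\varepsilon^2T,\varepsilon T^{-1/2})$. Take $T=\lfloor\min(t/4,\varepsilon^{-2/3})\rfloor$. □

### 3.3. ALTERNATING TWO COUPLINGS

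We now attain these bounds. The first condition below describes a coupling that makes the runs meet, typically a maximal coupling. The second describes a smooth coupling, typically inversion, under which they separate diffusively.

**(M)** For all small $\varepsilon\ge0$, there is a Markov coupling whose steps are labelled successes or failures, such that from every initial pair:

1. step $j$ fails with conditional probability at most $K(d_{j-1}+\varepsilon)$;
2. $d_j\le Kd_0$ as long as no step has failed;
3. $X^+_{j_0}=X^-_{j_0}$ with probability at least $c$, for a fixed $j_0\ge1$.

**(D)** There is a Markov coupling such that, from every pair of equal states, $Ed_j^2\le K\varepsilon^2j$ for $j\le1/\varepsilon$.

A *repair* consists in running the coupling of (M) until the first time $\tau\ge1$ at which the states agree. By item 3, $\Pr(\tau\ge j\mid\mathcal F_i)\le K\rho^{j-i}$ for $i\le j$. So the probability that the first failure occurs at step $i\le j$ and that $\tau\ge j$ is at most $K\rho^i(d_0+\varepsilon)\rho^{j-i}$. Using item 2 and the boundedness of $d$, we obtain

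$$E[d_j;\ \tau\ge j]\le K(1+j)\rho^j(d_0+\varepsilon),\qquad E\sum_{j=1}^\tau d_j^2\le K(d_0+\varepsilon).\tag{10}$$

Taking $\varepsilon=0$ and keeping the runs together after $\tau$ shows that (M) implies (A2).

**THEOREM 3**

Under (M), (3) holds with $\kappa=1$. Under (M) and (D), it holds with $\kappa=4/3$.

*Proof*

By lemma 1, it suffices to bound $\sum_{j\le t}Ed_j^2$. For the first claim, perform one repair after another. At most $t$ are started, and each contributes at most $K\varepsilon$.

For the second, let $T=\lceil\varepsilon^{-2/3}\rceil$ and repeat a cycle made of $T$ steps of (D) followed by a repair. If $t\le T$, the sum is at most $K\varepsilon^2t^2\le Kt\varepsilon^{4/3}$. Otherwise, at most $2t/T$ cycles are started. By (D) and (10), each contributes at most $K(\varepsilon^2T^2+\varepsilon\sqrt T)\le KT\varepsilon^{4/3}$. □

The gain comes from postponing the repair. Repairing at every step pays for each discrepancy separately. Waiting $T$ steps lets the discrepancies cancel, so that only $\varepsilon\sqrt T$ has to be paid instead of $\varepsilon T$.

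### 3.4. LINEAR RECURRENCES MODULO ONE

Let $a_1,\dots,a_r$ be integers with $a_r\ne0$, and consider

$$x_j=\hat x_j+\zeta_j,\qquad \hat x_j=a_1x_{j-1}+\dots+a_rx_{j-r}\pmod1.\tag{11}$$

The $\zeta_j$ are i.i.d. on $[0,1]$, with a density $f_\theta(z)$ that is positive and $C^\infty$ in $(\theta,z)$. Their distribution function is $F_\theta$, their mean $m(\theta)$ and their variance $\sigma^2(\theta)$. The state is $X_j=(x_j,\dots,x_{j-r+1},\zeta_j)\in\mathbb T^r\times[0,1]$. Write

$$\chi(z)=1-\sum_{i=1}^ra_iz^i=\prod_{i=1}^r(1-\lambda_iz).$$

Since $\prod|\lambda_i|=|a_r|\ge1$, either some characteristic root $\lambda_i$ lies outside the unit circle or all of them lie on it.

**THEOREM 4**

Consider (11), and assume $(\sigma^2)'(\theta_0)\ne0$.

(i) If some $|\lambda_i|>1$, or if $\chi(1)=0$ and $m'(\theta_0)\ne0$, the variance exponent is $1$.

(ii) In all other cases it is $4k/(4k-1)$, where $k$ is the largest multiplicity among the $\lambda_i$.

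*Proof*

*The assumptions.* (A1) is clear. For (M), couple $x_j^+$ and $x_j^-$ maximally, given the past. Their densities on $\mathbb T$ are bounded below and have bounded variation. So they coincide with probability at least $\max(c,1-K(d_{j-1}+\varepsilon))$.

Call the step a success if they coincide and $\zeta_j^+$ is farther from $\{0,1\}$ than the circular distance $|\hat x_j^+-\hat x_j^-|$. Item 1 follows. On a success, $|\zeta_j^+-\zeta_j^-|=|\hat x_j^+-\hat x_j^-|$, so $d_j\le Kd_{j-1}$. After $r+1$ consecutive coincidences the states are almost surely equal. This gives items 2 and 3. Hence (A2) holds, and theorem 3 gives the upper bound in (i).

*Lower bounds.* Let $L$ be the lag operator. Define $\delta_j,\eta_j,v$ as before, with $\delta_j=0$ for $j\le0$. Now $N_j=\chi(L)\delta_j-\eta_j$ is an integer, and (6) and (7) remain valid.

Suppose first that $\lambda$ is a root of modulus one and multiplicity $k$. Fix a nonzero smooth function $\Phi\ge0$ with compact support in $(0,1)$, and put $w_j=\Phi(j/T)\operatorname{Re}\lambda^{-j}$. For any sequence $\phi_j$,

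$$(1-\lambda L^{-1})(\lambda^{-j}\phi_j)=\lambda^{-j}(\phi_j-\phi_{j+1}).$$

Applying this $k$ times gives $|\chi(L^{-1})w_j|\le KT^{-k}$. For large $T\le t/4$, summation by parts has no boundary terms, and (7) yields

$$\operatorname{avg}E\Big|\sum_{j=1}^Tw_j\eta_{p+j}\Big|\le K(T^{1-k}\sqrt v+Tv).\tag{12}$$

If $\lambda=1$ and $m'(\theta_0)\ne0$, the left side is at least $c\varepsilon T$. Taking $T=\lfloor t/4\rfloor$ gives (2) with $\kappa=1$.

In general, $\sum w_j^2\ge cT$, because one of any two consecutive values of $|\operatorname{Re}\lambda^{-j}|$ is bounded away from zero. Let $\Psi(\theta)=\prod_jE_\theta\exp(\mathrm iw_j\zeta_j/\sqrt T)$. Expanding the logarithm of each factor gives $|\Psi|\ge c$ and

$$\partial_\theta\log|\Psi|=-\frac{(\sigma^2)'(\theta)}{2T}\sum_jw_j^2+O(T^{-1/2}).$$

As in (9), the left side of (12) is at least $c\varepsilon\sqrt T$. Therefore

$$v\ge c\min(\varepsilon^2T^{2k-1},\ \varepsilon T^{-1/2}).$$

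The choice $T=\lfloor\min(t/4,\varepsilon^{-2/(4k-1)})\rfloor$ proves the lower bound in (ii).

Suppose next that $|\lambda|>1$. Let $\mu=m(\theta^+)-m(\theta^-)$, which equals $E[\eta_j\mid\mathcal F_{j-1}]$ under any scheme. Put

$$z_j=\frac{\chi(L)}{1-\lambda L}\,\delta_j+\frac\mu{\lambda-1},\qquad\text{so that}\qquad z_j-N_j=\lambda z_{j-1}+(\eta_j-\mu).$$

Jensen's inequality gives $|\lambda|E|z_{j-1}|\le E|z_j|+E|N_j|$. It follows that $E|\eta_j-\mu|\le2(E|z_j|+E|N_j|)$. On the other hand, the centered inputs are bounded by one, so

$$2E|\eta_j-\mu|\ge|\sigma^2(\theta^+)-\sigma^2(\theta^-)|\ge c\varepsilon.$$

Take $j=p+1$ and iterate the Jensen bound forward to obtain

$$c\varepsilon\le|\lambda|^{1-T}E|z_{p+T}|+\sum_{j=1}^T|\lambda|^{1-j}E|N_{p+j}| .$$

Averaging with $T=\lfloor t/4\rfloor$ gives $c\varepsilon\le K|\lambda|^{-T}(\sqrt v+\varepsilon)+Kv$. Thus $v\ge c\min(\varepsilon,\varepsilon^2|\lambda|^{2T})$, which completes (i).

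*The scheme for (ii).* When $k>1$, inversion separates the runs too fast for (D). We damp the separation by small corrections to the inputs. Let

$$\kappa=4k/(4k-1),\qquad T=\varepsilon^{-2/(4k-1)},\qquad\beta=1-1/T .$$

Start from equal states. With i.i.d. uniforms $U_j$, define $\xi_j=F_{\theta^+}^{-1}(U_j)-F_{\theta^-}^{-1}(U_j)$. These variables are i.i.d., have mean $\mu$, and satisfy $|\xi_j|\le K\varepsilon$. Put $y_j=0$ for $j\le0$, and define for all $j\ge1$

$$\chi(\beta L)y_j=\xi_j,\qquad e_j=\chi(L)y_j-\xi_j=\sum_{i=1}^ra_i(\beta^i-1)y_{j-i}.$$

The correction $e_j$ is known before step $j$.

Set $\zeta_j^+=F_{\theta^+}^{-1}(U_j)$, and propose the value $z=F_{\theta^-}^{-1}(U_j)-e_j$ for $\zeta_j^-$. Accept it with probability $\min(1,f_{\theta^-}(z)/f_{\theta^-}(z+e_j))$. Upon rejection, draw $\zeta_j^-$ from the density proportional to $(f_{\theta^-}(\cdot)-f_{\theta^-}(\cdot+e_j))^+$. Both inputs then have the correct conditional law, and the conditional probability of rejection is at most $K|e_j|$.

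Until the first rejection, $\eta_j=\chi(L)y_j$. Hence $x_j^+-x_j^-=y_j$ modulo one, and $d_j\le K\max_{0\le i\le r}|y_{j-i}|$. After a rejection, perform a repair and start again with fresh random numbers.

*Its variance.* We claim that, for all $j$,

$$Ey_j^2\le K\varepsilon^2T^{2k-1}=K\varepsilon^\kappa,\qquad E|e_j|\le K\varepsilon T^{-1/2}=K\varepsilon^\kappa.\tag{13}$$

The sequences $y$ and $e$ are obtained from $\xi$ by the filters $1/\chi(\beta z)$ and $\chi(z)/\chi(\beta z)-1$. By partial fractions, the $\ell$th coefficient of the first is a fixed linear combination of terms $\ell^s(\beta\lambda_i)^\ell$ with $0\le s<k$. Its $\ell^1$ and $\ell^2$ norms are thus at most $KT^k$ and $KT^{k-1/2}$. The second filter equals

$$\prod_{i=1}^r(1-H_i(z))-1,\qquad H_i(z)=\frac{\lambda_iz}{T(1-\beta\lambda_iz)} .$$

Each $H_i$ has $\ell^1$ norm one and $\ell^2$ norm at most $T^{-1/2}$. The corresponding norms of the second filter are therefore at most $K$ and $KT^{-1/2}$. The $\ell^2$ bounds control the variances of $y_j$ and $e_j$ as (13) requires.

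It remains to bound their means. If $m'(\theta_0)=0$, then $|\mu|\le K\varepsilon^2\le K\varepsilon T^{-1/2}$, and the $\ell^1$ bounds suffice. Otherwise $|\mu|\le K\varepsilon$ and no $\lambda_i$ equals one. Summation by parts then bounds the partial sums of the coefficients of the first filter by $KT^{k-1}$. Those of each $H_i$, and hence of the second filter, are at most $K/T$. This proves (13).

Let $A(t)=\sum_{j\le t}Ed_j^2$. By (13), a rejection occurs within $t$ steps with probability at most $Kt\varepsilon^\kappa$. Splitting at the first rejection and using (10), we get

$$A(t)\le Kt\varepsilon^\kappa+Kt\varepsilon^\kappa(K+A(t)).$$

So $A(t)\le Kt\varepsilon^\kappa$ for $t\le M=\lfloor c\varepsilon^{-\kappa}\rfloor$, provided $c$ is small. For longer runs, interrupt the procedure after $M$ steps, perform a repair, and repeat. There are at most $2t/M$ such periods, each contributing at most $K$. Lemma 1 now gives (3). □

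Every $k$ occurs: take $\chi(z)=(1-z)^k$ with $m'(\theta_0)=0$. Table 1 lists the rates that result from theorem 1.

**Table 1.** Best rates over all schemes, for nondegenerate bias.

| $\kappa$ | forward | central |
|---|---|---|
| $1$ | $C^{-1/3}$ | $C^{-2/5}$ |
| $4/3$ | $C^{-3/8}$ | $C^{-3/7}$ |
| $8/7$ | $C^{-7/20}$ | $C^{-7/17}$ |
| $4k/(4k-1)$ | $C^{-(4k-1)/(12k-4)}$ | $C^{-(4k-1)/(10k-3)}$ |

## 4. Two examples

### 4.1. A QUEUE WITH TIME-OF-DAY SERVICE TIMES

Customers reach a single server with i.i.d. interarrival times $\zeta_j$. These have a density $f_\theta$ that is positive and smooth on a fixed interval $[0,a]$. Customer $j$ arrives at time of day $x_j=x_{j-1}+\zeta_j$ (mod 1) and brings work $\psi(x_j)Z_j$. Here $\psi$ is positive and Lipschitz on $\mathbb T$, and the $Z_j$ are independent uniforms. Work in excess of a capacity $\bar w$ is lost, so the sojourn times satisfy

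$$W_j=\min\{\bar w,\ (W_{j-1}-\zeta_j)^++\psi(x_j)Z_j\}.$$

The state is $(x_j,\zeta_j,W_j)$, and (A1) holds. The pair $(x,\zeta)$ is a phase, whose drift and diffusion constant are the mean and variance of an interarrival time. Both couplings below use common $Z_j$.

To check (M), let $\bar\delta$ be $\delta_{j-1}$ truncated to $[-a/2,a/2]$. Couple $\zeta_j^++\bar\delta$ and $\zeta_j^-$ maximally, and call equality a success. Failure has probability at most $\min(1-c,K(|\delta_{j-1}|+\varepsilon))$. Successes shrink the phase difference and remove it within $\lceil1/a\rceil$ steps. The recursion for $W$ is nonexpansive in $W_{j-1}$ and Lipschitz in its other arguments, which gives item 2. Once the phases agree, a bounded number of successes with interarrival times above $a/2$ and work below $a/4$ empties both queues and makes the states equal. This gives item 3.

To check (D) when $m'(\theta_0)=0$, generate the interarrival times by inversion. The $\eta_j$ are then i.i.d., bounded by $K\varepsilon$, and have mean in $O(\varepsilon^2)$. So $D_j=\eta_1+\dots+\eta_j$ satisfies $\|D_j\|_4\le K\varepsilon\sqrt j$ for $j\le1/\varepsilon$. Let $j-J$ be the last customer up to $j$ who finds both queues empty, or customer 1 if there is none. The same emptying event shows that $\Pr(J\ge\ell)\le K\rho^\ell$. Therefore

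$$\|W_j^+-W_j^-\|_2\le K\sum_{\ell<j}\Pr(J\ge\ell)^{1/4}(\varepsilon+\|D_{j-\ell}\|_4)\le K\varepsilon\sqrt j ,$$

and (D) follows.

By theorems 2 and 3, the variance exponent is $1$ if $m'(\theta_0)\ne0$. It is $4/3$ if $m'(\theta_0)=0$ and $(\sigma^2)'(\theta_0)\ne0$. In the second case, the derivative of the mean sojourn time can be estimated at rate $C^{-3/7}$.

Inversion alone does much worse in that case. It gives $\operatorname{Var}\eta_j\ge(\sigma(\theta^+)-\sigma(\theta^-))^2\ge c\varepsilon^2$, hence $E\cos2\pi\delta_j\le(1-c\varepsilon^2)^j$. By (6), $V\ge c\min(1,\varepsilon^2t)$. With nondegenerate bias, the proof of theorem 1 then limits central differences to $C^{-1/3}$, which is the rate for independent runs. Yet at each fixed horizon the paths are Lipschitz in $\theta$ and inversion gives the canonical rate. The agreement in [12] between finite-horizon and steady-state rates thus depends on its variance hypotheses, and a change of scheme cannot always restore it.

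### 4.2. ONE COST THAT DEFEATS EVERY SCHEME

One might hope to escape the lower bounds by tailoring the scheme to the cost. For the queue, and for any recurrence (11), put $\hat x=x-\zeta$ (mod 1) and $\mu_i=E_{\theta_0}\zeta^i$, and consider

$$g_0(\hat x,\zeta)=2\zeta+\zeta^2+(\zeta-\mu_1)\cos2\pi\hat x+(\zeta^2-\mu_2)\sin2\pi\hat x .$$

The recurrence preserves the uniform law on the torus. So in steady state $\hat x_j$ is uniform and independent of $\zeta_j$, and $\alpha(\theta)=E_\theta[2\zeta+\zeta^2]$.

The function $Pg_0$ is constant, and $E[\Delta_jg_0\mid\mathcal F_{j-1}]\in O(\varepsilon)$. By (5),

$$\frac1t\sum_{j\le t}E(\Delta_jg_0)^2\le K(V(g_0)+\varepsilon^2).$$

Both $\hat x_j^\pm$ are $\mathcal F_{j-1}$-measurable, and $\partial g_0/\partial\zeta\ge1$. Inversion is therefore the comonotone coupling of the two costs, and it minimizes $E[(\Delta_jg_0)^2\mid\mathcal F_{j-1}]$. Since $\zeta-\mu_1$ and $\zeta^2-\mu_2$ are linearly independent, this minimum is at least $c|\hat x_j^+-\hat x_j^-|^2-K\varepsilon^2$. Also,

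$$|\eta_j|\le|\Delta_jg_0|+K|\hat x_j^+-\hat x_j^-|,\qquad|\delta_j|\le|\hat x_j^+-\hat x_j^-|+|\eta_j| .$$

Hence (6) holds with $V(g_0)$ in place of $V$. For these models, all our variance lower bounds apply to the single cost $g_0$.

Finally, the bias is nondegenerate in these models whenever neither $\partial_\theta f_\theta$ nor $\partial_\theta^{b+1}f_\theta$ vanishes identically at $\theta_0$. Indeed, the $(\hat x,\zeta)$-marginal of $\nu_\theta$ is a product $\bar\nu_\theta\otimes f_\theta$, and $\bar\nu_\theta\ne0$ because it has an atom at $\hat x_1$. Its derivative $\bar\nu'\otimes f+\bar\nu\otimes\partial_\theta f$ is nonzero, since $f$ and $\partial_\theta f$ are linearly independent. So $\nu'$ is nonzero and has zero $\zeta$-marginal, whereas $\pi^{(b+1)}$ has a nonzero $\zeta$-marginal.

A concrete choice on $[0,1]$, with $\theta_0=0$, is

$$f_\theta(z)=1+(e^\theta-1)(6z^2-6z+1).$$

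It has mean $1/2$ and variance $1/12+(e^\theta-1)/30$. With $\chi(z)=1-2z$ and $\chi(z)=(1-z)^k$, it realizes every row of table 1.

## 5. Conclusion

When a parameter changes the drift or the diffusion constant of a phase, two coupled runs must either move apart or slip past each other by whole periods. This puts a floor under the worst-case variance of every nonanticipative scheme. For the queue and the linear recurrences studied here, we have reached that floor up to constant factors. In the cases of a moving drift or an unstable root, the subcanonical FDC rates of [12] are the best possible for nondegenerate bias. In the other cases, inversion combined with rare or small corrections improves them, though not to the canonical rate.

We have not treated parameters that leave both the drift and the diffusion constant unchanged to first order. Also, although the distance bound of theorem 2 holds for arbitrary couplings, passing from distance to variance uses nonanticipativity. Our results therefore do not bound the variance of couplings that look ahead or reorder the steps.
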